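# Optimal calibration from intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many follow-up studies, an event is recorded only through the two visits that enclose it. When event times are observed, conformal prediction brings the coverage of a predictive bound within $1/(n+1)$ of its nominal level, which is much closer than the distribution function can be estimated. We ask how much of this gain survives noninformative interval censoring with an unknown visit process. The answer depends on how often two visits of one subject nearly coincide. If pairs of visits at distance $s$ have intensity $O(s^\kappa)$, with $0\le\kappa\le2$, the best worst-case coverage error of a consistent bound is $n^{-(1+\kappa)/3+o(1)}$. At $\kappa=0$, no calibration step improves the exponent of a plug-in quantile. The conformal exponent is recovered only at $\kappa=2$. We also show that the restricted mean survival time has minimax rate $n^{-\min\{(1+\kappa)/3,\,1/2\}+o(1)}$. This classical smooth functional can therefore fail to be uniformly root-$n$ estimable from intervals, even without covariates.

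## 1 Introduction

The onset of a chronic disease is usually detected at a scheduled examination. The analyst receives the last visit $L$ at which the subject was free of disease and the first visit $U$ at which the disease was present. The event time $T$ lies in $(L,U]$, and the law of the visits is rarely known.

A basic way to express uncertainty about a future subject is a lower predictive bound (LPB). This is a statistic $\hat q_n$ for which $\mathbb P(T_{n+1}\ge\hat q_n)$ should be close to $1-\alpha$. With $n$ uncensored continuous observations, conformal prediction achieves this within $1/(n+1)$ (Vovk et al., 2005; Lei et al., 2018), although quantiles can only be estimated at rate $n^{-1/2}$.

García Meixide, Kosorok and Matabuena (2024) brought this idea to interval outcomes with the algorithm `uncervals`. One of its modes uses left endpoints, and is valid in finite samples but conservative. The other calibrates with the *interval measure*, which represents each subject by a box of height $1/\{\hat F(U)-\hat F(L)\}$ on the scale of a fitted distribution function $\hat F$. Their stated coverage error for this mode is $\max\{r^{2/3},n^{-1/2}\}$, where $r$ is the uniform error of $\hat F$. For $r=n^{-1/3}$ this is $n^{-2/9}$, which exceeds $r$ itself.

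This raises a question: **can any procedure that sees only the intervals make coverage more accurate than estimation, and by how much?** We answer it in the model without covariates. Our contributions are as follows.

1. **Optimal coverage error.** If pairs of visits at distance $s$ have intensity $O(s^\kappa)$, the optimal error is $n^{-(1+\kappa)/3+o(1)}$ for every $\kappa\in[0,2]$. The upper bound needs no smoothness of the visit law. The lower bound needs at most two visits per subject.
2. **A threshold for root-$n$ estimation.** The restricted mean has minimax rate $n^{-1/2}$ when $\kappa>1/2$, and $n^{-(1+\kappa)/3+o(1)}$ otherwise.
3. **The source of the obstruction.** The box over a short interval has height proportional to the reciprocal of the local event density. We construct models in which an average of these reciprocals shifts the distribution function far from the short intervals. The data cannot resolve that average.

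### 1.1 Paper structure

Section 1.2 reviews earlier work. Section 2.1 gives the model and the algorithm, Section 2.2 the theory, and Section 2.3 the role of the assumptions. Section 3 discusses what remains open. All proofs are in the appendices.

### 1.2 Related work

Conformal methods for right-censored outcomes reweight or impute using a censoring model (Candès et al., 2023; Sesia and Svetnik, 2025). A recent guarantee of this kind consists of a root-$n$ term and a product of nuisance errors (Mao, 2026). For interval outcomes, Liu et al. (2025) obtain finite-sample validity under arbitrary censoring by covering the whole interval. Loots and Coolen (2026) propose sharper predictive bounds under independent inspection and assess their calibration by simulation. We know of no earlier minimax lower bound on the coverage error in our model, and no earlier upper bound below $n^{-1/2}$ for a consistent procedure.

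Geskus and Groeneboom (1997, 1999) proved that the nonparametric maximum likelihood estimator is root-$n$ efficient for smooth functionals with two visits, including visits that can be arbitrarily close. They work with a fixed, smooth visit density. Polyanskiy and Wu (2019) give minimax rates when the visit law is known. Theorem 2 covers unknown visit laws without smoothness. That finite information bounds can be unattainable is known in other models (Ritov and Bickel, 1990). Robins and Ritov (1997) showed, using covariates, that an ignorable mechanism can affect attainable rates.

Several of our tools are borrowed. The lower bound uses priors with matching moments (Lepski et al., 1999), applied to the function $1/x$ as in Wu and Yang (2019). Its construction is suggested by the result of Gill et al. (1997) that, on a finite space, any law of coarsened data has a noninformative explanation. The upper bound combines undersmoothing and sample splitting (Newey and Robins, 2018), higher-order bias correction (Robins et al., 2008), and a stochastic Neumann series (Agarwal et al., 2017).

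## 2 Predictive bounds under an unknown visit process

### 2.1 Setup and notation

Fix $\alpha\in(0,1)$, $M\ge4/\min(\alpha,1-\alpha)$ and $\kappa\ge0$. Time is scaled so that follow-up takes place in $[0,1]$. A subject has a real event time $T$ with distribution function $F$, and a finite random set of visits $\mathcal V\subset[0,1]$. The visits cut $\mathbb R$ into cells $(l,u]$. We observe only the cell $I=(L,U]$ containing $T$, where $L=-\infty$ encodes left censoring and $U=\infty$ right censoring. Subjects are i.i.d.

**Assumption 1.** $\mathcal V$ is independent of $T$.

**Assumption 2.** $F$ belongs to the class $\mathcal F$ of continuous distribution functions whose difference quotients on $[0,1]$ lie in $[1/M,M]$, and for which
$$F(0)\in[1/M,\ \alpha-1/M],\qquad F(1)\in[\alpha+1/M,\ 1-1/M].$$

**Assumption 3.** The mean measure of the visits has a density $\lambda_1$, and the mean measure of the pairs of visits $v<w$ has a density $\lambda_2$. They satisfy
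$$1/M\le\lambda_1\le M\ \text{ on }[0,1],\qquad \lambda_2(v,w)\le M(w-v)^\kappa .$$

Let $\mathcal P_\kappa$ be the set of all such models. It shrinks as $\kappa$ grows. Assumption 1 is mixed case interval censoring (Schick and Yu, 2000), and it implies the noninformative censoring condition used for `uncervals`. For suitable $M$, Poisson visits satisfy Assumption 3 with $\kappa=0$. A stationary renewal process with Gamma gaps of shape $1+\kappa$ satisfies it with exponent $\kappa$.

**Definition 1.** An LPB $\hat q_n\in[-\infty,\infty]$ is a possibly randomized function of $I_1,\dots,I_n$. Its coverage error is
$$\operatorname{err}(\hat q_n)=\sup_{\mathcal P_\kappa}\big|\mathbb P(T_{n+1}\ge\hat q_n)-(1-\alpha)\big|=\sup_{\mathcal P_\kappa}|\mathbb EF(\hat q_n)-\alpha|.$$
A sequence of LPBs is *consistent* if $\sup_{\mathcal P_\kappa}\mathbb E|F(\hat q_n)-\alpha|\to0$.

For $I=(l,u]$, write $|I|=\min(u-l,1)$ and $\nabla h=h(u)-h(l)$. Distribution functions take their usual values at $\pm\infty$, and all other functions vanish there. Let $\mu$ be the mean measure of the cells, $P$ the law of $I$, and $P_n$ an empirical measure. Then
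$$dP=\nabla F\,d\mu,\qquad |I|/M\le\nabla G\le M|I|\quad(G\in\mathcal F).\tag{1}$$

Norms and inner products refer to Lebesgue measure on $[0,1]$. The projection onto step functions with $m$ equal bins is $\Pi_m$. Positive constants $c,C$ may change between lines. They depend only on fixed parameters, never on $n$ or on the member of $\mathcal P_\kappa$. Bounds are asserted for sufficiently large $n$.

The sum of $\nabla h$ over a subject's cells telescopes, so $P[\nabla h/\nabla F]=0$ for bounded $h$. This is a form of Turnbull's (1976) self-consistency equation. It also says that the oracle interval measure has uniform mean. For a pilot estimate $\hat F\in\mathcal F$, put
$$D=F-\hat F,\qquad x=\frac{\nabla D}{\nabla\hat F},\qquad \psi(x)=x+\frac1{1+x}=1+x^2-x^3+\cdots.$$
The equation becomes
$$P\Big[\frac{\nabla h\,\nabla D}{(\nabla\hat F)^2}\Big]=P\Big[\psi(x)\frac{\nabla h}{\nabla\hat F}\Big].\tag{2}$$
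The following algorithm solves (2) approximately *in expectation*. It omits the intervals that are too short for the series to be reliable.

**Algorithm 1.** Let $0<\kappa\le2$ and $0<\varepsilon\le\kappa/12$. Set
$$\ell=n^{-1/3+\varepsilon},\quad K=\lceil\ell^{-1-\kappa}\rceil,\quad k=\lceil4/\varepsilon\rceil,\quad \eta=\frac{\log^2n}{n},\quad\sigma=\frac1{\log n}.$$
Let $\mathcal H$ be the range of $\Pi_K$. Every use of data below takes a fresh batch of $n$ intervals.

1. *Pilot.* Divide $[0,1]$ into bins $S$ of width $\ell_0=1/\lceil n^{1/3}\rceil$. Choose $\hat F\in\mathcal F$ to minimize $\max_S|\Psi_S(G)|$ to within $1/n$, where
$$\Psi_S(G)=P_n\big[1\{|I|\ge\ell_0\}\,\nabla 1_S/\nabla G\big].$$

2. *Refinement.* Start from the estimator $\hat D=0$ and refine it $k$ times as follows, always with the same pilot.

   (a) Compute independent copies $\hat D_1,\dots,\hat D_k$ of the current estimator. Put
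   $$\hat x_j(I)=\frac{\nabla\Pi_{\lceil n|I|^2\rceil}\hat D_j}{\nabla\hat F},\qquad \hat\psi=1+\sum_{m=2}^k(-1)^m\hat x_1\cdots\hat x_m.$$

   (b) Define $\xi\in\mathcal H$ and operators $\mathcal A_I$ on $\mathcal H$ by requiring, for all $h,y\in\mathcal H$,
   $$\langle h,\xi\rangle=P_n\Big[1\{|I|\ge\ell\}\,\hat\psi\,\frac{\nabla h}{\nabla\hat F}\Big],\qquad \langle h,\mathcal A_Iy\rangle=1\{|I|\ge\ell\}\frac{\nabla h\,\nabla y}{(\nabla\hat F)^2}.$$

   (c) Set $y_0=0$ and $y_i=y_{i-1}+\eta(\xi-\mathcal A_{I_i}y_{i-1})$. The refined estimator is $y_n$.

3. *Prediction.* Let $\tilde F=\hat F+\hat D$ and $\hat t=\hat F^{-1}(\alpha)$. Let $\hat m_0,\hat m_1$ be the averages of $\tilde F$ over $S_0=[\hat t-\sigma,\hat t]$ and $S_1=[\hat t,\hat t+\sigma]$. Let $\hat p$ be $(\alpha-\hat m_0)/(\hat m_1-\hat m_0)$ clipped to $[0,1]$, with $\hat p=0$ if the denominator vanishes. Draw $\hat q_n$ uniformly from $S_1$ with probability $\hat p$, and from $S_0$ otherwise.

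The number of batches depends only on $\varepsilon$. Splitting a single sample among them therefore changes only constants.

### 2.2 Statistical theory: the role of short intervals

Assumption 3 enters the analysis of the algorithm mainly through the following lemma.

**Lemma 1.** Let $h$ and $h_s$, $0<s\le1$, be bounded measurable functions, with $h_s(t)$ jointly measurable.

(i) $\int\nabla h\,d\mu=0$.

(ii) For $p\in\{1,2\}$ and every weight $\omega\ge0$,
$$\int|\nabla h_{|I|}|^p\,\omega(|I|)\,d\mu\le C\Big\{\omega(1)\|h_1\|_p^p+\int_0^1\omega(s)s^\kappa\|h_s\|_p^p\,ds\Big\}.$$

(iii) If $\ell\le1/(4M^2)$, then $\int_{|I|\ge\ell}(\nabla h)^2d\mu\ge c\|h\|_2^2$.

#### 2.2.1 Bias reduction

The next three propositions correspond to the three steps of Algorithm 1.

**Proposition 1.** Uniformly over $\mathcal P_0$, the pilot satisfies $\|\hat F-F\|_\infty\le Cn^{-1/3}\log n$ with probability at least $1-n^{-2}$.

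We call a pilot *good* if it satisfies this inequality.

**Proposition 2.** Let $0<\kappa\le2$. Conditionally on any good pilot, and for every $w\in L_2[0,1]$,
$$\|\mathbb E\tilde F-F\|_\infty\le n^{-(1+\kappa)/3+4\varepsilon},\qquad \operatorname{Var}\langle w,\tilde F\rangle\le C\|w\|_2^2/n.$$

**Proposition 3.** Let $\tilde F$ be any random function such that, conditionally on any good pilot, $\|\mathbb E\tilde F-F\|_\infty\le e_n\le1/\log n$ and $\operatorname{Var}\int_S\tilde F\le C/n$ for all intervals $S\subset[0,1]$. Then Step 3 gives a consistent LPB with
$$\operatorname{err}(\hat q_n)\le C(e_n+n^{-1}\log^3n).$$

#### 2.2.2 Indistinguishable models

Omitting the intervals shorter than $\ell$ costs a bias of order $\ell^{1+\kappa}$. The following family shows that this cost cannot be avoided just below the scale $n^{-1/3}$.

**Proposition 4.** Fix $b\in(0,1)$ and $\kappa\ge0$. There are $c,C>0$ such that the following holds whenever $0<\rho\le c$ and the integer $J$ satisfies $\delta:=(1-b)/(32J)\le\rho^2$. Put $\Delta=\rho^2\delta^{1+\kappa}$. There are models in $\mathcal P_\kappa$, indexed by $\theta\in[1,5/4]^J$ and with at most two visits per subject, whose interval laws $P_\theta$ and event distributions $F_\theta=G_\theta+y_\theta$ have these properties.

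(i) The law $P_\theta$ and the distribution function $G_\theta$ are affine in $\theta$. On $[0,b]$, $G_\theta$ does not depend on $\theta$. The score $h_j=d(\partial P_\theta/\partial\theta_j)/dP_\theta$ satisfies $P_\theta h_j^2\le C\delta^3$.

(ii) We have $\sup_{\mathbb R}|y_\theta|\le C\Delta/\rho$ and
$$\sup_{t\in[0,b]}\Big|y_\theta(t)-\frac\Delta J\sum_{j=1}^J\frac{\omega_j(t)}{\theta_j}\Big|\le C\rho\Delta .$$
Here the functions $\omega_j$ do not depend on $\theta$, and $c\le\omega_j\le C$, $|\omega_j'|\le C$.

The parameter $\theta_j$ controls the event density on a block of width comparable to $\delta$, located to the right of $b$. When $n\delta^3$ is polynomially small, the sample reveals only boundedly many moments of the $\theta_j$. These moments do not determine the average of $1/\theta_j$, which moves $F_\theta$ throughout $[0,b]$.

#### 2.2.3 Convergence rates

**Theorem 1 (Optimal coverage error).** Let $0\le\kappa\le2$ and $\varepsilon>0$.

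(a) There is a consistent LPB with $\operatorname{err}(\hat q_n)\le n^{-(1+\kappa)/3+\varepsilon}$ for all large $n$.

(b) Every consistent LPB has $\operatorname{err}(\hat q_n)\ge n^{-(1+\kappa)/3-\varepsilon}$ for all large $n$.

Part (b) also holds for $\kappa>2$, and when $\mathcal P_\kappa$ is restricted to at most two visits per subject.

For $\kappa=0$, Proposition 1 shows that the plug-in quantile already has error $O(n^{-1/3}\log n)$ with high probability, conditionally on the sample. Averaging over the sample cannot improve this exponent, whatever calibration is used. In particular, the lower bound applies to `uncervals` with any base learner that makes it consistent.

Part (b) also gives a price for finite-sample validity. A consistent LPB whose coverage is at least $1-\alpha$ throughout $\mathcal P_\kappa$ must overcover by at least $n^{-(1+\kappa)/3-\varepsilon}$ in some model.

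Now fix $b\in(0,1)$ and let $R(F)=\int_0^b(1-F)$ be the restricted mean survival time. Its minimax risk is
$$\mathcal R_n=\inf_{\hat R}\sup_{\mathcal P_\kappa}\mathbb E|\hat R-R(F)|,$$
where the infimum is over estimators based on $I_1,\dots,I_n$.

**Theorem 2 (Restricted mean).** If $0\le\kappa\le1/2$, then $\mathcal R_n=n^{-(1+\kappa)/3+o(1)}$. If $\kappa>1/2$, then $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}$.

### 2.3 Technical considerations

Theorem 1(b) needs some requirement such as consistency. The rule that returns $+\infty$ with probability $\alpha$ and $-\infty$ otherwise has exact coverage. We impose no rate of consistency.

The slow rates also depend on the visit law being unknown and on the other visits being discarded, as the following benchmarks show.

**Proposition 5.** Consider $\mathcal P_0$.

(a) If the law of $\mathcal V$ is known, $R(F)$ can be estimated from the intervals with risk at most $Cn^{-1/2}$.

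(b) If that law is unknown but each $\mathcal V_i$ is recorded, the same risk is attainable. There is then also a consistent predictive bound with coverage error at most $Cn^{-1}\log^3n$.

The likelihood for $F$ is the same whether or not the other visits are recorded. The rates differ because the visit law is a nuisance parameter. In Proposition 4, the frequency of close pairs of visits reveals the average of $1/\theta_j$. The interval data show such a pair only when the event falls between its two visits.

## 3 Discussion

The attainable accuracy of calibration from intervals is governed by the frequency of nearly coincident visits. As $\kappa$ runs from $0$ to $2$, the optimal exponent rises linearly from $1/3$ to the conformal value $1$. It passes the root-$n$ threshold at $\kappa=1/2$.

These are worst-case statements. The least favorable visit laws oscillate at a scale near $n^{-1/3}$, so there is no conflict with efficiency theorems for a fixed smooth law. We have determined the exponents but not the $n^{o(1)}$ factors. For $\kappa>2$, our bounds place the coverage exponent between $1$ and $(1+\kappa)/3$.

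Algorithm 1 requires $M$ and $\kappa$ and splits the sample many times. It establishes attainability, and we make no claim about its performance at practical sample sizes. The lower bounds carry over to regression models that contain the present one. Matching upper bounds with covariates remain open.

## Appendix A. Proof of Lemma 1

The measure $\mu$ is finite, and the sum of $\nabla h$ over one subject's cells is $h(\infty)-h(-\infty)=0$. This gives (i).

Under $\mu$, bounded cells have density at most $\lambda_2$. Each type of half-infinite cell has density at most $\lambda_1$, and the cell $\mathbb R$ has $\nabla h=0$. Part (ii) follows by bounding $|\nabla h_s|^p\le2(|h_s(l)|^p+|h_s(u)|^p)$ and integrating at fixed $s=u-l$.

For (iii), put $\Lambda=8M^2$ and $Q=\int_0^1h(t)^2e^{-\Lambda t}dt$. Integrate against $e^{-\Lambda u}d\mu$ over cells with finite $u$. Every visit is the right endpoint of exactly one cell, so $h(u)^2$ integrates to at least $Q/M$. Cells with $|I|<\ell$ contribute at most $M\ell Q$ to this integral. The integral of $h(l)^2$ is at most $MQ/\Lambda$. Since $(\nabla h)^2\ge h(u)^2/2-h(l)^2$,
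$$\int_{|I|\ge\ell}(\nabla h)^2d\mu\ge\Big(\frac1{2M}-\frac{M\ell}2-\frac M\Lambda\Big)Q\ge\frac{e^{-\Lambda}}{4M}\|h\|_2^2.\qquad\square$$

## Appendix B. Proof of Proposition 1

The criterion is continuous in the supremum norm, so $\hat F$ can be chosen measurably from a countable dense subset of $\mathcal F$. Write $P_n'g=P_n[1\{|I|\ge\ell_0\}g]$ and $c_0=1/(2M^2)$. With probability at least $1-n^{-2}$, the following hold for all bins $S$:
$$|\Psi_S(F)|\le C\ell_0^2\log n,\qquad P_n'\frac{|\nabla1_S|}{|I|^2}\le C\ell_0\log n,\tag{3}$$
$$P_n'\frac{|\nabla1_S|}{|I|}\le C\ell_0,\qquad P_n\{U\in S,\ |I|\ge c_0\}\ge c\ell_0.\tag{4}$$

These follow from Bernstein's inequality and a union bound, using $n\ell_0^3\asymp1$. Indeed, by (1) and Lemma 1(i),(ii), the summands of $\Psi_S(F)$ have mean $O(\ell_0^2)$, variance $O(\ell_0\log n)$ and size $O(1/\ell_0)$. The next two averages have nonnegative summands bounded by $\ell_0^{-2}$ and $\ell_0^{-1}$, with means $O(\ell_0\log n)$ and $O(\ell_0)$. The last event has $\mu$-measure at least $(1/M-Mc_0)\ell_0$, and hence probability at least $c\ell_0$.

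On this event, the choice of $\hat F$ gives, for every $S$,
$$\Big|P_n'\frac{\nabla1_S\,\nabla D}{\nabla F\,\nabla\hat F}\Big|=|\Psi_S(\hat F)-\Psi_S(F)|\le C\ell_0^2\log n.\tag{5}$$

Let $\phi(t)=1+\Lambda^2-e^{-\Lambda t}$ on $[0,1]$, with $\Lambda\ge1$ to be chosen. Let $d=\max|D|/\phi\le1$ be attained at $t_0$, and let $S$ be the bin of $t_0$. Since (5) is unchanged when its numerator changes sign, we may assume $D(t_0)\ge0$. Then $y=d\phi-D$ is nonnegative, and $y\le C_\Lambda\ell_0$ on $S$. Thus $\nabla1_S\nabla y\le C_\Lambda\ell_0|\nabla1_S|$.

Consider an interval with one endpoint $t$ in $S$ and the other endpoint $t'$ outside $S$. By concavity, or by positivity if $t'$ is infinite,
$$\nabla1_S\nabla\phi=\phi(t)-\phi(t')\ge-\phi'(t)|I|.$$
If $t$ is the right endpoint, this difference is at least $\Lambda\phi'(t)|I|^2/2$. For finite $t'$ this follows from $e^z-1\ge z^2/2$, and for $t'=-\infty$ from $\phi\ge\Lambda^2$.

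For large $n$, $\phi'$ varies by at most a factor of two on $S$. So (1), (3) and (4) give
$$P_n'\frac{\nabla1_S\,\nabla D}{\nabla F\,\nabla\hat F}\ge d\,\phi'(t_0)(c\Lambda-C)\ell_0-C_\Lambda\ell_0^2\log n,$$
where $c$ and $C$ do not depend on $\Lambda$. Fix $\Lambda$ with $c\Lambda-C\ge1$. Comparison with (5) yields $d\le C\ell_0\log n$. $\square$

## Appendix C. Proof of Proposition 2

Condition on a good pilot, and write $\int'$ for integration over $|I|\ge\ell$. Suppose that the current estimator satisfies
$$\|\mathbb E\hat D-D\|_\infty\le e\le\ell n^{-\varepsilon/2},\qquad\operatorname{Var}\langle w,\hat D\rangle\le C\|w\|_2^2/n\quad(w\in L_2).\tag{6}$$
This holds for $\hat D=0$. We show that the refined estimator satisfies (6) with a larger $C$ and with $e$ replaced by
$$e'=C\log^2n\,\big(n^{-\varepsilon/2}e+\ell^{1+\kappa}\big).\tag{7}$$
The restriction $e'\le\ell n^{-\varepsilon/2}$ is preserved, because $\varepsilon\le\kappa/12$ implies $\ell^\kappa\le n^{-2\varepsilon}$. Each refinement multiplies the previous bias bound by at most $n^{-\varepsilon/4}$. After $k$ refinements the bias is therefore at most $n^{-1}+C\ell^{1+\kappa}\log^2n$, which proves the proposition.

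**Step 1: the mean operator.** Let $\mathcal A=\mathbb E\mathcal A_I$. Its bilinear form is
$$a(h,y)=\int'\nabla h\,\nabla y\,\frac{\nabla F}{(\nabla\hat F)^2}\,d\mu,$$
which we also use for bounded functions outside $\mathcal H$. Since $\kappa>0$, Lemma 1 gives
$$c\|h\|_2^2\le a(h,h)\le C\|h\|_2^2,\qquad |a(h,y)|\le C\|h\|_1\|y\|_\infty.\tag{8}$$

In the basis of bin indicators, $\mathcal A$ has nonpositive off-diagonal entries. Its row sums are nonnegative, because $\nabla1_S\nabla1_{[0,1]}\ge0$. Hence $1-\eta\mathcal A$ is a symmetric substochastic matrix.

Put $\mathcal B_i=\eta\sum_{j=0}^{i-1}(1-\eta\mathcal A)^j$ for $i\le n$. This matrix has nonnegative entries and row sums at most $\log^2n$. By (8), its $L_2$ operator norm is at most $C$. Also $1-\mathcal B_n\mathcal A=(1-\eta\mathcal A)^n$ has $L_2$ operator norm at most $e^{-c\log^2n}$.

**Step 2: the mean of $\xi$.** Let $|I|\ge\ell$ and $\bar x=\mathbb E\hat x_j(I)$. Since $D$ is Lipschitz, (6) gives
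$$|\bar x-x|\le C\Big(\frac e{|I|}+\frac1{n|I|^3}\Big),\qquad |x|+|\bar x|\le Cn^{-\varepsilon/2}.$$
Independence of the copies gives $\mathbb E\hat\psi=1+\sum_{m=2}^k(-\bar x)^m$. As $\psi'(0)=0$ and $k\ge4/\varepsilon$,
$$|\mathbb E\hat\psi-\psi(x)|\le Cn^{-\varepsilon/2}\Big(\frac e{|I|}+\frac1{n|I|^3}\Big)+\frac Cn.$$

Now use $\nabla F/\nabla\hat F=1+x$ and $(1+x)\psi(x)=1+x(1+x)$. For $h\in\mathcal H$,
$$\langle h,\mathbb E\xi\rangle=\int'\nabla h\,d\mu+a(h,D)+\int'\nabla h\,(1+x)\{\mathbb E\hat\psi-\psi(x)\}\,d\mu.$$
By Lemma 1(i),(ii), the first term is $O(\ell^{1+\kappa}\|h\|_1)$. By (8), replacing $D$ with $\Pi_KD$ in the second costs $O(\|h\|_1/K)$. For the third, apply Lemma 1(ii) together with $1/n\le\ell^{1+\kappa}$ and
$$1+\int_\ell^1s^{\kappa-3}ds\le C\ell^{\kappa-2}\log n,\qquad \ell^{\kappa-2}/n=n^{-3\varepsilon}\ell^{1+\kappa}.\tag{9}$$
Taking $h$ to be a bin indicator, we obtain
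$$\|\mathbb E\xi-\mathcal A\Pi_KD\|_\infty\le C(n^{-\varepsilon/2}e+\ell^{1+\kappa}).\tag{10}$$
With (8), this also gives $\|\mathbb E\xi\|_\infty\le C\ell$.

**Step 3: the variance of $\xi$.** For $|I|\ge\ell$, the numerator of $\hat x_j(I)$ equals $\langle w,\hat D_j\rangle$ for some $w$ with $\|w\|_2^2\le Cn|I|^2$. Hence $\mathbb E\hat x_j(I)^2\le C$, and independence gives $\mathbb E\hat\psi(I)^2\le C$. By (8), the expected conditional variance of $\langle h,\xi\rangle$ given the copies is at most $C\|h\|_2^2/n$.

The conditional mean is $\Theta=\int'\nabla h\,(1+x)\hat\psi\,d\mu$. It is affine in each $\hat D_j$, with linear part
$$\langle w_j,y\rangle=\int'\zeta_j(I)\,\frac{\nabla h\;\nabla\Pi_{\lceil n|I|^2\rceil}y}{|I|}\,d\mu .$$
Here $\zeta_j$ depends only on the other copies, and $\mathbb E\zeta_j(I)^2\le C$. Cauchy–Schwarz and Lemma 1(ii) give
$$\langle w_j,y\rangle^2\le C\|y\|_2^2\int'\zeta_j^2\,\frac{(\nabla h)^2}{|I|}\,d\mu,$$
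so $\mathbb E\|w_j\|_2^2\le C\|h\|_2^2$. By the Efron–Stein inequality and (6),
$$\operatorname{Var}\Theta\le\sum_j\mathbb E\operatorname{Var}(\Theta\mid\hat D_i,\ i\ne j)\le\frac Cn\sum_j\mathbb E\|w_j\|_2^2.$$
Consequently,
$$\operatorname{Var}\langle h,\xi\rangle\le C\|h\|_2^2/n,\qquad \sup_t\mathbb E\xi(t)^2\le C(\ell^2+K/n).\tag{11}$$
The second bound follows from the first by taking $h=K1_S$ for a bin $S$.

**Step 4: the recursion in (c).** The deviations $z_i=y_i-\mathcal B_i\xi$ satisfy $z_0=0$ and
$$z_i=(1-\eta\mathcal A)z_{i-1}-\eta(\mathcal A_{I_i}-\mathcal A)y_{i-1}.$$
In particular $\mathbb E(z_i\mid\xi)=0$. Put $Y=\max_{i\le n}\sup_t\mathbb Ey_i(t)^2$, which is finite, and $\Gamma=\ell^{\kappa-2}\log^5n$. For $w\in\mathcal H$ and $m\le n$, let $v_i=(1-\eta\mathcal A)^{m-i}w$. Orthogonality of martingale increments, Lemma 1(ii) and (9) give
$$\mathbb E\langle w,z_m\rangle^2\le C\eta^2Y\sum_{i\le m}\int'\frac{(\nabla v_i)^2}{|I|^3}\,d\mu\le\frac{C\Gamma Y}{n}\|w\|_2^2.\tag{12}$$

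Take $w=K1_S$, and use (11) and the row sums of $\mathcal B_i$. This gives
$$Y\le C\log^4n\,(\ell^2+K/n)+C\Gamma KY/n.$$
Since $\Gamma K/n\le Cn^{-3\varepsilon}\log^5n\to0$, the last term can be absorbed. Thus
$$\Gamma Y\le C\log^9n\,(\ell^\kappa+n^{-3\varepsilon})\to0.$$

For every $w\in L_2$, (11) and (12) now yield
$$\operatorname{Var}\langle w,y_n\rangle=\operatorname{Var}\langle\mathcal B_n\Pi_Kw,\xi\rangle+\mathbb E\langle\Pi_Kw,z_n\rangle^2\le C\|w\|_2^2/n.$$
Finally,
$$\mathbb Ey_n-D=\mathcal B_n(\mathbb E\xi-\mathcal A\Pi_KD)-(1-\mathcal B_n\mathcal A)\Pi_KD+(\Pi_KD-D).$$
In supremum norm, the first term is at most $\log^2n$ times the bound in (10). The second is at most $\sqrt Ke^{-c\log^2n}$, and the third is at most $C/K$. This proves (7). $\square$

## Appendix D. Proof of Proposition 3

Pilots that are not good contribute at most $n^{-2}$, so condition on a good one. Assumption 2, applied to $\hat F$, gives $\hat t\in[M^{-2},1-M^{-2}]$. Also $|F(\hat t)-\alpha|=o(\sigma)$. Hence $|F(\hat q_n)-\alpha|\le C\sigma$, which proves consistency.

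Let $m=(m_0,m_1)$ be the averages of $F$ over $S_0,S_1$. Both $\alpha-m_0$ and $m_1-\alpha$ lie in $[c\sigma,C\sigma]$. Let $p(\cdot)$ denote the clipped ratio in Step 3. Then $\|p'(m)\|\le C/\sigma$, and for all $\hat m\in\mathbb R^2$,
$$|p(\hat m)-p(m)-p'(m)(\hat m-m)|\le C\|\hat m-m\|^2/\sigma^2.$$
Within distance $c\sigma/2$ of $m$, this is Taylor's theorem. At larger distances it follows from $0\le p\le1$. Since $m_0+p(m)(m_1-m_0)=\alpha$,
$$|\mathbb EF(\hat q_n)-\alpha|=(m_1-m_0)\,|\mathbb Ep(\hat m)-p(m)|\le C\Big(e_n+\frac{e_n^2}{\sigma}+\frac1{n\sigma^3}\Big).\qquad\square$$

## Appendix E. Proof of Proposition 4

We first specify the law of the data, by adding a fixed distribution of short intervals to a reference model. We then find a noninformative model that generates this law exactly. Constants here do not depend on $\rho$, $J$ or $\theta$.

**Step 1: the data law.** Put $d=(1-b)/4$, $A=[0,b+d]$, $B=[b+2d,b+3d]$ and $\tau=\rho\delta^\kappa$. Divide $B$ into $J$ blocks of length $8\delta$, with centers $t_j$. We use three auxiliary functions.

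- $\chi:[0,1]\to[0,1]$ is Lipschitz, equals $1$ on $[0,b]$, and vanishes outside $A$.
- $\varphi$ is odd, equals $\min(z,4-z)$ for $z\in[0,4]$, and vanishes for $z>4$.
- $\beta$ is the symmetric triangular probability density on $[1,2]$, and $\beta_j^\pm(t)=\beta(\pm(t-t_j)/\delta)$.

On $[0,1]$, define $F_0(t)=(\alpha+t)/2$ and
$$G_\theta(t)=F_0(t)+\frac\delta2\sum_j(\theta_j-1)\,\varphi\Big(\frac{t-t_j}\delta\Big).$$
Its slope lies in $[3/8,5/8]$ and equals $\theta_j/2$ within distance $2\delta$ of $t_j$. All distribution functions below are extended linearly to reach $0$ at $-1$ and $1$ at $2$.

For a function $g(v,w)$, write $g_1(t)=\int g(t,w)\,dw$ and $g_2(t)=\int g(v,t)\,dv$. Set
$$g^0(v,w)=\rho\chi(v)\sum_j\beta_j^+(w),\qquad N(v,w)=\frac\tau2(w-v)\sum_j\beta_j^-(v)\beta_j^+(w).$$
Assign the following densities to the intervals $(-\infty,t]$, $(t,\infty)$ and $(v,w]$, respectively:
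$$p^-=(1+g_1^0)G_\theta,\qquad p^+=(1+g_2^0)(1-G_\theta),\qquad p=g^0\nabla G_\theta+N.$$
Their total mass is $Z=1+\iint g^0+\iint N=1+O(\rho)$, which does not depend on $\theta$. Dividing by $Z$ defines $P_\theta$.

This law is affine in $\theta$. On $A\times B$ we have $\nabla G_\theta\ge3d/8$, and $N$ does not depend on $\theta$. So the $j$th score is $O(\delta)$. It vanishes unless an endpoint lies in block $j$, an event of probability $O(\delta)$. This proves (i).

**Step 2: an equation for the model.** Let $F=G_\theta+y$ and $g=p/\nabla F$. Then
$$e:=g-g^0=\frac{N-g^0\nabla y}{\nabla F}.$$
Suppose a subject has either one visit, with subprobability density $s/Z$, or two visits, with subprobability density $g/Z$. This generates $P_\theta$ exactly when $(s+g_1)F=p^-$ and $(s+g_2)(1-F)=p^+$. These conditions read
$$s=1-(1+g_1^0)\frac yF-e_1=1+(1+g_2^0)\frac y{1-F}-e_2.\tag{13}$$
The two expressions agree if and only if
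$$y=W\cdot(e_2-e_1),\qquad W=\Big(\frac{1+g_1^0}F+\frac{1+g_2^0}{1-F}\Big)^{-1}.\tag{14}$$

**Step 3: solving the equation.** For functions of one or two variables, put $\|y\|_*=\|y\|_\infty+\delta\operatorname{Lip}(y)$. This norm is submultiplicative. Inversion is Lipschitz in this norm on norm-bounded sets of functions bounded away from zero, with constants free of $\delta$.

Consider the complete metric space of functions $y$ on $[0,1]$ that vanish outside $A\cup B$ and satisfy $\|y\|_*\le\delta/8$. For such $y$, the function $F$ has slope in $[1/4,3/4]$ and stays away from $0$ and $1$. Hence $y\mapsto W$ is bounded and Lipschitz in $\|\cdot\|_*$, with constant $C$.

On $A\times B$ we have $e=-g^0\nabla y/\nabla F$ and $\nabla F\ge d/4$. This part of $e$, and each of its marginals, has norm at most $C\rho\|y\|_*$ and is $C\rho$-Lipschitz in $y$.

The rest of $e$ is supported on the squares of side $\delta$ that carry $\beta_j^-(v)\beta_j^+(w)$. There,
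$$e(v,w)=\frac{\tau\beta_j^-(v)\beta_j^+(w)}{\theta_j+2\nabla y/(w-v)}.\tag{15}$$
On such a square $\|1/(w-v)\|_*\le C/\delta$, and the denominator is at least $3/4$. So (15) has norm at most $C\tau$ and is $(C\tau/\delta)$-Lipschitz in $y$. Taking a marginal multiplies both bounds by $\delta$. The marginals from different squares are continuous and have disjoint supports, so summing them changes the bounds by at most a constant factor.

The right side of (14) therefore has norm at most $C(\rho\|y\|_*+\tau\delta)$ and is $C\rho$-Lipschitz in $y$. It vanishes outside $A\cup B$. For small $\rho$ it is a contraction of our space into itself. Its fixed point $y_\theta$ satisfies
$$\|y_\theta\|_*\le C\tau\delta=C\Delta/\rho.\tag{16}$$

By (13), $s=1+O(\rho)>0$. Adding the masses of the three types of interval gives $\int s+\iint g=Z$, so we have defined a visit law. Its intensity is $(s+g_1+g_2)/Z=1+O(\rho)$. Its pair intensity is $O(\rho)$ on $A\times B$, where $w-v\ge d$. It is $O(\rho\delta^\kappa)$ on the squares, where $w-v\ge2\delta$, and zero elsewhere. Thus Assumption 3 holds for small $\rho$. Assumption 2 holds because $F(0)=\alpha/2+O(\rho)$ and $F(1)=(1+\alpha)/2$.

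**Step 4: the shift on $[0,b]$.** Put $W_0=F_0(1-F_0)$, so that $W=W_0+O(\rho)$. By (16), $\operatorname{Lip}(y_\theta)=O(\rho)$. For $w$ in the support of $\beta_j^+$, equations (14)–(16) give
$$y_\theta(w)=\tau\delta\,\big\{W_0(t_j)\beta_j^+(w)/\theta_j+O(\rho)\big\}.\tag{17}$$
For $t\le b$, equation (14) reads
$$y_\theta(t)=\rho W(t)\sum_j\int\beta_j^+(w)\,\frac{y_\theta(w)-y_\theta(t)}{F(w)-F(t)}\,dw.$$
By (16), this first shows that $y_\theta(t)=O(\rho\tau\delta)$. Substitute that bound, (17), and $F(w)-F(t)=(t_j-t)/2+O(\delta)$ into the integral. Since $\int(\beta_j^+)^2=\delta\int\beta^2$ and $\delta=d/(8J)$, we obtain (ii) with
$$\omega_j(t)=\frac d4\Big(\int\beta^2\Big)\frac{W_0(t)W_0(t_j)}{t_j-t}.\qquad\square$$

## Appendix F. Proof of Theorems 1 and 2

**Upper bounds.** For $\kappa=0$, use $\hat F^{-1}(\alpha)$ and $R(\hat F)$, and apply Proposition 1. For $0<\kappa\le2$, Theorem 1(a) follows from Propositions 2 and 3, with a sufficiently small $\varepsilon$ in the algorithm. The estimator $R(\tilde F)$, clipped to $[0,1]$, has risk at most
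$$C\big(n^{-(1+\kappa)/3+4\varepsilon}+n^{-1/2}\big).$$
This gives the upper bounds of Theorem 2, using $\mathcal P_\kappa\subset\mathcal P_2$ when $\kappa>2$.

**Two priors.** Take the family of Proposition 4 with $J=\lceil n^{1/3+\varepsilon}\rceil$, so that $n\delta^3\asymp n^{-3\varepsilon}$. For an integer $k\ge2$, let $X$ be Binomial$(k,1/2)$. Let $\nu_+$ and $\nu_-$ be the laws of $1+X/(4k)$ given that $X$ is even and odd, respectively.

A $k$th finite difference annihilates polynomials of degree below $k$. These two laws therefore have the same moments up to order $k-1$. The means $m_\pm=\int z^{-1}d\nu_\pm(z)$ differ by
$$\gamma:=m_+-m_-=2^{1-k}\int_0^1\big(1-z^{1/(4k)}\big)^k\,dz>0.$$
Let $\mathbb E_\pm$ denote expectation when the $\theta_j$ are i.i.d. from $\nu_\pm$ and the sample is drawn from $P_\theta$.

Let $\Xi\in[0,1]$ be any function of $\theta$, the sample and any auxiliary randomization, and suppose it is affine in $\theta$. We claim that
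$$|\mathbb E_+\Xi-\mathbb E_-\Xi|\le J(Cn\delta^3)^{(k-1)/2}.\tag{18}$$

To prove this, change the prior of one coordinate $\theta_j=1+z$ at a time, holding the other coordinates fixed. Let $Q$ be the interval law at $z=0$, and let $h$ be its $j$th score. The likelihood ratio of the sample is
$$\prod_{i=1}^n\{1+zh(I_i)\}=\sum_{m=0}^nz^mE_m,$$
where $E_m$ is the $m$th elementary symmetric polynomial in the $h(I_i)$. Since $Qh=0$,
$$\mathbb E_QE_m^2=\binom nm(Qh^2)^m\le(Cn\delta^3)^m.$$

For $m\le k-2$, the term $z^m\mathbb E_Q[\Xi E_m]$ is a polynomial in $z$ of degree at most $k-1$. It has the same mean under both priors. Every remaining term is at most $4^{-m}(Cn\delta^3)^{m/2}$ in absolute value. Summing over $m$ and then over $j$ proves (18).

Fix $k$ so large that the right side of (18) is $o(\delta^{1+\kappa})$. The constant $\rho$ will be fixed below, so this bound is also $o(\Delta)$.

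Let $\bar\omega=J^{-1}\sum_j\omega_j$ on $[0,b]$, and $\bar\omega=0$ elsewhere. The process $S(t)=J^{-1}\sum_j\omega_j(t)(\theta_j^{-1}-m_\pm)$ has independent centered summands. Hence
$$\mathbb E_\pm\sup_{[0,b]}|S|\le\mathbb E_\pm|S(0)|+\int_0^b\mathbb E_\pm|S'(t)|\,dt\le CJ^{-1/2}\le C\rho.$$
By Proposition 4(ii),
$$\mathbb E_\pm\sup_{[0,b]}|y_\theta-\Delta m_\pm\bar\omega|\le C\rho\Delta,\tag{19}$$
where $C$ does not depend on $k$ or $\rho$.

**Lower bound in Theorem 1.** Take $b=(1+\alpha)/2$. Outside $[0,b]$, $|F_\theta-\alpha|$ is bounded away from zero. Consistency therefore gives $\sup_\theta\mathbb P_\theta(\hat q_n\notin[0,b])\to0$. By (19) and the bound $|y_\theta|\le C\Delta/\rho$,
$$\mathbb E_\pm F_\theta(\hat q_n)=\mathbb E_\pm G_\theta(\hat q_n)+\Delta m_\pm\,\mathbb E_\pm\bar\omega(\hat q_n)+O(\rho\Delta)+o(\Delta).$$
Apply (18) to $G_\theta(\hat q_n)$ and to $\bar\omega(\hat q_n)/C$, and subtract the two displays. This gives
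$$2\operatorname{err}(\hat q_n)\ge\mathbb E_+F_\theta(\hat q_n)-\mathbb E_-F_\theta(\hat q_n)\ge\Delta\{c\gamma-C\rho-o(1)\}.$$
Choose $\rho$ to be a small enough multiple of $\gamma$. Then $\operatorname{err}(\hat q_n)\ge cn^{-(1+\kappa)(1/3+\varepsilon)}$. Since $\varepsilon$ is arbitrary, part (b) follows.

**Lower bounds in Theorem 2.** Now let $b$ be the horizon of $R$, and put $R_\pm=R(F_0)-\Delta m_\pm\int_0^b\bar\omega$. Then $|R_+-R_-|\ge c\gamma\Delta$. By (19), $\mathbb E_\pm|R(F_\theta)-R_\pm|\le C\rho\Delta$. By (18), the total variation distance between the two mixture laws of the sample tends to zero. Every estimator therefore satisfies
$$\mathbb E_+|\hat R-R(F_\theta)|+\mathbb E_-|\hat R-R(F_\theta)|\ge(1-o(1))\,c\gamma\Delta-2C\rho\Delta.$$
Choosing $\rho$ as before gives $\mathcal R_n\ge n^{-(1+\kappa)/3-o(1)}$.

Finally, take one uniform visit, and two distribution functions that equal $F_0$ and $F_0+cn^{-1/2}$ on $[0,1]$. Their interval laws have $\chi^2$ divergence $O(c^2/n)$. Le Cam's two-point bound gives $\mathcal R_n\ge cn^{-1/2}$ for every $\kappa$. $\square$

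## Appendix G. Proof of Proposition 5

(a) Here $\mu$ is known. Fix $G\in\mathcal F$ and let $dP_G=\nabla G\,d\mu$. For Lipschitz $h$, Lemma 1(iii) gives $\|\nabla h/\nabla G\|_{L_2(P_G)}\ge c\|h\|_2$. By the Riesz representation theorem, there is a function $\phi$ with $P_G\phi^2\le C$ such that $\int\phi\,\nabla h\,d\mu=\int_0^bh$ for all such $h$.

Taking $h=F-G$ shows that $R(G)+P_G\phi-P_n\phi$ is unbiased for $R(F)$. Its variance is at most $C/n$, because $dP\le M^2dP_G$.

(b) We use a nearest-visit estimator in the style of Lewbel and Schennach (2007). For each subject with at least one visit, choose a visit $V_i$ uniformly from $\mathcal V_i$. Let $N_S$ count a subject's visits in a set $S$, and let $N=N_{[0,1]}$. Assumption 3 gives $\mathbb E[N_SN]\le(1+M^2)\mathbb EN_S$. By Cauchy–Schwarz, with $0/0=0$,
$$\mathbb P(V_i\in S)=\mathbb E\frac{N_S}N\ge\frac{(\mathbb EN_S)^2}{\mathbb E[N_SN]}\ge c\operatorname{Leb}(S).$$

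Let $i(t)$ index the chosen visit nearest to $t$, and set $\tilde F(t)=1\{U_{i(t)}\le V_{i(t)}\}$. If nobody has a visit, which has probability at most $e^{-cn}$, set $\tilde F=0$. For $0\le z\le1$, the probability that no chosen visit lies within $z$ of $t$ is at most $e^{-cnz}$.

Given the chosen visits, the indicators $1\{U_i\le V_i\}$ are independent Bernoulli variables with means $F(V_i)$. Hence $\|\mathbb E\tilde F-F\|_\infty\le C/n$, and the conditional mean of $\int_S\tilde F$ has variance $O(1/n)$.

If $i(t)=i(t')$, then one of $t,t'$ is at distance at least $|t-t'|/2$ from every chosen visit. The expected conditional variance of $\int_S\tilde F$ is therefore at most
$$\iint\mathbb P\{i(t)=i(t')\}\,dt\,dt'\le\iint2e^{-cn|t-t'|/2}\,dt\,dt'\le C/n.$$
Thus $R(\tilde F)$ has risk $O(n^{-1/2})$. Proposition 3, with a pilot computed from an independent half of the sample, gives the predictive bound. $\square$
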